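\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\K}{\mathfrak{C}}
\newcommand{\Nn}{\mathfrak{N}}
\newcommand{\Ss}{\mathfrak{S}}
\newcommand{\Pp}{\mathfrak{P}}
\newcommand{\nm}[1]{\mathit{#1}}
\newcommand{\rl}[1]{\mathsf{#1}}
\newcommand{\tp}{\mathrm{tp}}

\title{Query Answering over Contextualized RDF Knowledge with Forall-Existential Bridge Rules: All Decidable Shape Classes that Contain Semijoins}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Bridge rules on the Semantic Web come from independent authors, so a guarantee of decidability should survive the merging of rule sets. We study \emph{shape classes}. These are classes of equality-free forall-existential rules that contain the semijoin rules, and in which membership depends only on which variables occur together in an atom. Bodies and heads may be arbitrary conjunctions. We determine exactly which shape classes have decidable conjunctive query entailment, for quads and for every other arity bound of at least two. The criterion compares the length of the cycles that rule bodies can detect with the length of the chains of blank nodes that rule heads create. When it holds, entailment is decidable and has polynomial data complexity. When it fails, entailment is undecidable for a fixed rule set and a fixed ground query. We also list the maximal decidable shape classes. One is essentially the class of range restricted rules. The others form two infinite families, in which the clique-frontier-guarded rules are a limiting case.
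\end{abstract}

\begin{keywords}
Contextualized query answering, Quads, Bridge rules, Forall-existential rules, Reification, Decidability, Semantic Web
\end{keywords}

\section{Introduction}
Knowledge on the Semantic Web is published without central control, and what one source asserts need not hold for another. A \emph{quad} $c\colon(s,p,o)$ therefore records an RDF triple together with the context $c$ in which it holds. Knowledge moves between contexts through \emph{bridge rules}, which may join several quads and may create blank nodes. Joseph, Kuper, Mossakowski and Serafini~\cite{JKMS} call a set of quads with such rules a \emph{quad-system}. They show that query answering over quad-systems is undecidable, and they restore decidability in two ways: by safety conditions on the chase, and by forbidding existential variables.

These two remedies behave differently when sources are merged. The rules $A(x)\to\exists y\,E(x,y)$ and $E(x,y)\to A(y)$ are each safe, but together they have an infinite chase on $A(a)$. The absence of existential variables, like guardedness, can be checked on each rule alone, whatever vocabulary the rule uses. Conditions of this second kind need no coordination between publishers. It is natural to ask which of them guarantee decidability.

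For quads, the answer has to take the heads of rules into account. A triple has only three positions, so richer relationships are reified by several triples that share blank nodes. Consider
\begin{equation}\label{eq:intro}
\begin{split}
&c_1\colon(x,\textsf{type},\textsf{Author})\wedge c_2\colon(z,\textsf{type},\textsf{Journal})\\
&\qquad\to\exists y\ c_3\colon(y,\textsf{from},x)\wedge c_3\colon(y,\textsf{to},z).
\end{split}
\end{equation}
This rule is not guarded, and it can produce a chase of infinite treewidth. We shall see that rules of its shape can be mixed freely with semijoins and with rules that mark the nodes of a triangle. Admitting rules that mark the nodes of a 4-cycle makes entailment undecidable. If the head of (\ref{eq:intro}) links $x$ to $z$ through two consecutive blank nodes, then 4-cycles become harmless, and undecidability begins with 5-cycles.

We show that a comparison of this kind settles the question for all \emph{shape classes}: the classes of equality-free rules that contain the semijoin rules and are closed under replacing an atom by another with the same variables. Our contributions are as follows.
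\begin{enumerate}
\item We identify a single obstruction, called a \emph{detour}. A shape class has decidable query entailment iff it has no detour or never attaches a new blank node to a frontier variable (Theorem~\ref{thm:main}).
\item In the decidable case, data complexity is in \textsc{PTIME}. In the other case, one fixed rule set and one ground query give an undecidable problem.
\item We list all maximal decidable shape classes (Theorem~\ref{thm:max}). There are infinitely many. Infinitely many of them contain rule sets that are not first-order rewritable and have no universal models of finite treewidth.
\end{enumerate}
Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:main} states the criterion and proves undecidability. Section~\ref{sec:dec} gives the decision procedure. Section~\ref{sec:comp} derives the maximal classes and compares them with known ones. Related work is discussed in Section~\ref{sec:rel}, and Section~\ref{sec:concl} concludes.

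\section{Quad-Systems and Shape Classes}\label{sec:prelim}
We use the first-order reading of quad-systems from~\cite{JKMS}, in which $c\colon(s,p,o)$ is the atom $c(s,p,o)$. Local inference rules, if there are any, count as bridge rules. We fix an arity bound $\kappa\in\{2,3,\dots,\infty\}$ for the predicates in rules. Quad-systems are the case $\kappa=3$, where shorter atoms are padded with a constant.

\paragraph{Bridge rules}
A rule has the form $\varphi\to\exists\vec y\,H$, where the body $\varphi$ and the nonempty head $H$ are conjunctions of atoms. Constants and repeated variables are allowed, and equality atoms are not. Every head variable is existential or occurs in the body. Those of the latter kind form the \emph{frontier}. The data $D$ is a finite set of ground atoms, with its blank nodes treated as constants. The entailment problem asks whether $D\cup R\models q$, for a finite rule set $R$ and a Boolean conjunctive query $q$. We regard models as sets of atoms.

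An atom \emph{covers} another if it contains all variables of the other. A rule is \emph{guarded} if one body atom covers all body atoms. A \emph{semijoin rule} is a guarded rule with at most two body atoms, one head atom and no existential variable. Examples are projections and inclusions between contexts.

\begin{definition}[Shape class]
Two rules have the same \emph{shape} if, up to renaming variables, one arises from the other by replacing each atom with an atom that has the same set of variables. A \emph{shape class} is a set of rules that contains all semijoin rules and, with any rule, all rules of its shape (within the arity bound).
\end{definition}
A shape class is \emph{decidable} if entailment is decidable for its finite subsets $R$, with arbitrary $D$ and $q$.

\paragraph{Pieces and minors}
Group the head atoms of a rule into the components that are connected through shared existential variables. The body together with one component is a \emph{piece}, and a rule is equivalent to the set of its pieces~\cite{BLMS,JKMS}. In a piece, either every head atom contains an existential variable, or the head is a single atom. A class is \emph{generating} if some piece of a member has both an existential variable and a frontier variable.

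Two distinct variables are \emph{adjacent} if they occur in a common \emph{body} atom. Paths and connected sets of variables refer to this relation. A \emph{product atom} is a head atom that contains two non-adjacent frontier variables.

\begin{definition}[Minor]
The \emph{minors} of a shape class $\K$ are the rules obtained from pieces of its members by any sequence of the following operations.
\begin{enumerate}
\item \emph{Deletion}: replace a body variable everywhere by a constant.
\item \emph{Contraction}: identify two adjacent variables.
\item \emph{Cut}, allowed only if some member of $\K$ has a product atom: replace a body atom with exactly two variables by one-variable atoms, at least one for each of the two variables.
\end{enumerate}
\end{definition}

\section{Query Answering on Shape Classes}\label{sec:main}
\subsection{Rings, Links and Detours}
We first measure the cycles that bodies can detect.

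\begin{definition}[Ring, circumference]
A \emph{ring} of length $n\ge3$ in a rule is a cyclic sequence $T_0,\dots,T_{n-1}$ of pairwise disjoint connected sets of body variables such that
\begin{enumerate}
\item $T_0$ contains a frontier variable;
\item any two consecutive sets are met by a common body atom;
\item every body atom meets at most two of the sets, and if two, then consecutive ones.
\end{enumerate}
The \emph{circumference} $\gamma(\K)\in\{2,3,\dots,\infty\}$ is the supremum of the lengths of rings in minors of $\K$. It is $2$ if there is no ring.
\end{definition}

Next we measure the connections that heads create. Let $u\ne v$ be frontier variables of a piece. A \emph{link} from $u$ to $v$ is a sequence of head atoms in which the first contains $u$, the last contains $v$, and consecutive atoms share an existential variable. Let $\ell(u,v)\ge1$ be the least number of atoms in such a link.

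\begin{definition}[Slack, detour]\label{def:detour}
Let $2\le\gamma\le\infty$. The \emph{slack} of two frontier variables $u\neq v$ of a piece is
\[
\begin{cases}
1&\text{if $u,v$ are adjacent,}\\
2&\text{if they are not adjacent but are joined by a path,}\\
1&\text{if no path joins them and the head has no existential variable,}\\
\gamma-\ell(u,v)&\text{otherwise.}
\end{cases}
\]
A \emph{$\gamma$-detour} is a sequence $v_0,\dots,v_n$, $n\ge1$, of distinct frontier variables in which only consecutive variables may be adjacent, every step has slack at least $0$, and the slacks of the steps add up to at least $2$. A class $\K$ is \emph{detour-free} if none of its minors has a $\gamma(\K)$-detour.
\end{definition}
Intuitively, the slack is the length of a path between $u$ and $v$ on which the class can make a new link depend. A ring that runs through the link has $\gamma-\ell(u,v)$ edges left for this path. Slack $0$ allows only an equality test.

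\begin{theorem}\label{thm:main}
Let $\K$ be a shape class, for any arity bound $\kappa\ge2$.
\begin{enumerate}
\item If $\K$ is not generating or is detour-free, then $\K$ is decidable. For fixed $R\subseteq\K$ and $q$, entailment is decidable in time polynomial in the size of $D$.
\item Otherwise there are a finite $R\subseteq\K$ and a ground atom $q$ such that it is undecidable, given $D$, whether $D\cup R\models q$.
\end{enumerate}
\end{theorem}

\begin{example}
In rule (\ref{eq:intro}) we have $\ell(x,z)=2$, so $x,z$ is a $\gamma$-detour iff $\gamma\ge4$. Now take the body $P(x,x')\wedge Q(z,z')$, and a head in which one blank node has an edge to each of the four variables. Already for $\gamma=2$, the sequence $x,x',z,z'$ is a detour with slacks $1,0,1$. Suppose instead that one blank node has edges to $x$ and $x'$, another has edges to $z$ and $z'$, and an edge joins the two. Then the slack between the two body atoms is $-1$, and there is no $2$-detour.
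\end{example}

\subsection{Undecidability in the Presence of a Detour}
We say that $\K$ \emph{simulates} a rule $r$ if some finite $S\subseteq\K$, over the predicates of $r$ and fresh predicates, has two properties. First, $S\models r$. Second, every model of $r$ can be made a model of $S$ by adding atoms over the fresh predicates, possibly with new elements. Simulations compose. Replacing a rule by its simulation does not change the entailed atoms over the old predicates. Guarded rules without existential variables are simulated by chains of semijoin rules.

\begin{lemma}\label{lem:sim}
Let $r$ be a minor of $\K$. Let $r'$ have the same body variables as $r$, and existential variables among those of $r$. Suppose that each body atom of either rule is covered by a body atom of the other, and that each head atom of $r'$ is covered by a head atom of $r$. Then $\K$ simulates $r'$.
\end{lemma}
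\begin{proof}
Call a rule \emph{available} if all rules of its shape are simulated. Its \emph{generic copy} replaces each atom by $G(\vec v)$, where $G$ is a fresh predicate for that atom and $\vec v$ lists its variables.

First let $r$ be any available rule. Derive each body atom of its generic copy from one body atom of $r'$ that covers it, together with all body atoms of $r'$ that it covers. These input rules are guarded. Derive the head atoms of $r'$ by projection from those of the copy. The resulting set entails $r'$. Given a model of $r'$, interpret the fresh body predicates minimally. Every match of the copy is then a match of $r'$. Add the head atoms of the copy for a witness of that match, choosing unused existential variables arbitrarily. The projections hold, so $r'$ is simulated.

It remains to show that minors are available. Members of $\K$ are available, and so are their pieces, by the previous paragraph. Let $\sigma$ be a deletion or contraction in an available rule, and take any rule of the resulting shape. For each of its atoms $\alpha$, add to the generic copy the rule $\alpha\to G(\sigma\vec v)$ if $\alpha$ is in the body, and $G(\sigma\vec v)\to\alpha$ if it is in the head. With minimal body predicates, every match of the copy respects $\sigma$, because the deleted variable, or the contracted pair, occurs in a body atom. So the same argument applies.

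If there is a product atom, delete all body variables of its piece except two non-adjacent ones in that atom. The first paragraph then gives $A(x)\wedge B(y)\to G(x,y)$. This rule supplies the input for an atom that has been cut. \qed
\end{proof}

We use the following rules, each with all choices of predicates.
\begin{align*}
\rl{Gen}:\quad&A(x)\to\exists y\,E(x,y)\\
\rl{Pair}:\quad&A(x)\wedge A'(y)\to\exists z\,B(x,y,z)\\
\rl{Ring}_n:\quad&E_1(x_0,x_1)\wedge\dots\wedge E_n(x_{n-1},x_0)\to A(x_0)\\
\rl{Link}_\ell:\quad&P(x,y)\wedge Q(y,z)\to\exists y_1\dots y_{\ell-1}\ E_1(x,y_1)\wedge\dots\wedge E_\ell(y_{\ell-1},z)
\end{align*}
The head of $\rl{Link}_1$ is $E_1(x,z)$.

\begin{lemma}\label{lem:detour}
If $\K$ is generating and not detour-free, then it simulates $\rl{Gen}$, and it simulates (a) $\rl{Link}_\ell$ for some $\ell\ge1$, or (b) both $\rl{Pair}$ and $\rl{Ring}_3$.
\end{lemma}
\begin{proof}
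We use Lemma~\ref{lem:sim} throughout. For $\rl{Gen}$, take a piece with an existential variable and a frontier variable, and delete all other body variables. Put $\gamma=\gamma(\K)$. The rule $\rl{Ring}_n$ is simulated for all finite $n$ with $2\le n\le\gamma$. For $n=2$ it is a semijoin rule. For $n\ge3$, take a ring of length at least $n$, merge consecutive sets until $n$ remain, contract each set, and delete the other variables.

Let $r$ be a minor with a detour $v_0,\dots,v_n$. Suppose that two frontier variables of $r$ are not adjacent but are joined by a path. Contract the interior of a shortest such path and delete the variables outside the path. A shortest link between its ends gives (a). So assume that there is no such pair.

Delete the body variables outside the detour. Distribute the two letters of the word $PQ$, in order, over its steps, so that no step receives more letters than its slack. The \emph{condition} of a step is that its ends are joined by a directed path spelling its letters, or are equal if it has none. Define $\nm{Dom}$ to hold of the elements of $P$- and $Q$-atoms, and $\nm{Eq}$ to be the identity on $\nm{Dom}$. Two elements are joined by a $PQ$-path iff they are the values of $v_0,v_n$ under an assignment into $\nm{Dom}$ that meets all conditions.

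We can simulate the following rule $\rho$. Its body consists of the atoms $\nm{Dom}(v_i)$ and the conditions of the steps with adjacent ends. Its head is that of $r$, with a different fresh predicate for each atom. Two cases are immediate.
\begin{itemize}
\item The head has no existential variable. Then it is one atom containing all $v_i$, and no step has two letters. A guarded rule checks all conditions and derives $E_1(v_0,v_n)$. This gives (a).
\item Some step has both letters and a link of length $1$. Then $\gamma\ge3$, and its ends lie in an atom with an existential variable. This gives (b).
\end{itemize}
In the remaining case, we check each step $i$ with non-adjacent ends by a rule that puts a flag $F_i$ on an existential variable of the head. If the step has a link of length $1$, we use a rule guarded by that atom. Otherwise we project the atoms of a shortest link to a path of binary atoms. The condition closes this path into a cycle of length between $2$ and $\gamma$, and a $\rl{Ring}$ rule flags the first inner variable of the link. Semijoin rules pass all flags between existential variables of the same head atom.

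Finally, fix a shortest link from $v_0$ to $v_n$, of length $\ell$. A guarded rule projects its $j$-th atom to the edge $E_j$, provided that an existential variable of this atom carries all flags. Since the head is one piece, these rules entail $\rl{Link}_\ell$.

Conversely, take a model of $\rl{Link}_\ell$ and add one copy of the head for each match of $\rho$. If the match meets all conditions, use the witnesses of $\rl{Link}_\ell$ for the inner variables of the fixed link, use fresh elements for the other existential variables, and give all these elements all flags. Otherwise use only fresh elements, and give them exactly the flags of the conditions that hold. A fresh element occurs in only one copy. So a test that starts in a copy of the second kind stays within it and is answered correctly, and that copy produces no edge $E_j$. Copies of the first kind produce only edges already in the model. All rules are satisfied, and (a) follows. \qed
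\end{proof}

\begin{proof}[Theorem~\ref{thm:main}, part 2]
We distinguish two cases, according to Lemma~\ref{lem:detour}.

\emph{Case (a) with $\ell\ge2$.} Fix a deterministic Turing machine with an undecidable halting problem and a one-way infinite tape, which never moves off the left end. As letters take its tape symbols, a filler $\sharp$, and two letters $p^{\to},p^{\leftarrow}$ for each state $p$. The arrow shows on which side the scanned cell lies. If the machine in state $p$ reads $a$, writes $b$ and enters $p'$, then rewrite both $p^{\to}a$ and $a\,p^{\leftarrow}$ to $b\,{p'}^{\to}$ for a move to the right, and to ${p'}^{\leftarrow}b$ for a move to the left. Add the productions $p^{\to}\sharp\Rightarrow\sharp\,p^{\to}$ and $\sharp\,p^{\leftarrow}\Rightarrow p^{\leftarrow}\sharp$. Insert $\sharp^{\ell-2}$ in the middle of every right-hand side.

Let $w_0$ be the initial state letter $p_0^{\to}$ followed by the input. Call a word \emph{derivable} if it can be obtained from $w_0\Box^n$ for some $n$, where $\Box$ is the blank. After erasing fillers, derivable words are configurations of the run. Every configuration is reached, because the head crosses any finite block of fillers in finitely many steps. So the machine halts iff a halting letter occurs in a derivable word.

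Take a predicate $E_a$ for each letter and one $\rl{Link}_\ell$ rule for each production. The data is a path spelling $w_0$, whose last node satisfies $\nm{End}$. Add the rules
\[
\nm{End}(x)\to\exists y\,N(x,y),\qquad N(x,y)\to E_\Box(x,y)\wedge\nm{End}(y),
\]
and $E_a(x,y)\to\nm{Goal}$ for each halting letter $a$. In any model every derivable word labels a walk, so halting implies $\nm{Goal}$.

If the machine does not halt, take as elements the prefixes of derivable words, with the data path on the prefixes of $w_0$. Let $E_a(u,v)$ hold iff $v\Rightarrow^*ua$, and interpret $\nm{End}$ and $N$ on the words $w_0\Box^n$. For a production $ab\Rightarrow c_1\dots c_\ell$, the atoms $E_a(x,y)$ and $E_b(y,z)$ give $z\Rightarrow^*xc_1\dots c_\ell$. Hence the words $xc_1\dots c_i$ are elements and serve as witnesses. Every edge label occurs in a derivable word, so we have a model without $\nm{Goal}$.

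\emph{Case (a) with $\ell=1$, and case (b).} Fix a machine with two stacks, each holding an eventually blank infinite word. Each instruction pops a letter from one stack and pushes a letter on the other. Such machines simulate Turing machines, so we can choose one with an undecidable halting problem.

The atom $S_a(x,x')$ says that the stack $x$ is $a$ followed by $x'$. The atom $\nm{Acc}_p(x,y)$ says that the machine halts from state $p$ with stacks $x,y$. The data consists of $S_\Box(o,o)$, a path from a constant $c$ to $o$ spelling the (nonempty) input, and $\nm{Dom}$ on all its nodes. The query is $\nm{Acc}_{p_0}(o,c)$. For the halting state $p$ we take $\nm{Dom}(x)\wedge\nm{Dom}(y)\to\nm{Acc}_p(x,y)$. This rule is obtained from $\rl{Link}_1$ with a constant as the middle node, or from $\rl{Pair}$ by projection.

Let the instruction $\iota$ go from $p$ to $p'$, popping $a$ from the first stack and pushing $b$ on the second. For the opposite direction, swap the arguments of $\nm{Acc}$ below. In case (a) we use
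\begin{gather*}
\nm{Dom}(y)\to\exists z\,S_b(z,y),\qquad S_b(z,y)\to\nm{Dom}(z),\\
S_a(x,x')\wedge\nm{Acc}_{p'}(x',z)\wedge S_b(z,y)\to\nm{Acc}_p(x,y).
\end{gather*}
The last rule is a composition of two $\rl{Link}_1$ rules. In case (b) we use
\begin{gather*}
\nm{Dom}(x)\wedge\nm{Dom}(y)\to\exists z\,B_b(x,y,z),\\
B_b(x,y,z)\to S_b(z,y)\wedge L(z,x)\wedge\nm{Dom}(z),\\
L(z,x)\wedge S_a(x,x')\wedge\nm{Acc}_{p'}(x',z)\to\nm{Ok}_\iota(z),\\
B_b(x,y,z)\wedge\nm{Ok}_\iota(z)\to\nm{Acc}_p(x,y).
\end{gather*}
By induction on the length of a halting run, every model contains $\nm{Acc}_p(x,y)$ whenever infinite $S$-paths within $\nm{Dom}$, starting at $x$ and $y$, spell the stacks of that run's first configuration.

Conversely, apply the rules that derive $S$, $B$, $L$ and $\nm{Dom}$ with fresh witnesses. Every element then has exactly one outgoing $S$-edge and at most one outgoing $L$-edge, and so it denotes one stack. Give $\nm{Acc}$ its intended meaning and interpret $\nm{Ok}_\iota$ minimally. This is a model, and it contains the query only if the machine halts. \qed
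\end{proof}

\section{Detour-Free Quad-Systems: Decidable Classes}\label{sec:dec}
We now prove part 1 of Theorem~\ref{thm:main}. If $\K$ is not generating, every piece with an existential variable has an empty frontier and needs to be applied at most once. Forward chaining then terminates, in polynomial time for fixed rules.

So let $\K$ be detour-free. We build a candidate model from small overlapping parts, and show that rule bodies cannot tell it from its unraveling into a tree. The consequences of the rules can then be kept in a finite table. Auxiliary predicates in this section may have any arity. We use one published result, the special case for joinless rules of the results on sticky rules.

\begin{theorem}[Cal\`i, Gottlob and Pieris~\cite{CGP}]\label{thm:sticky}
For constant-free rules in which no variable occurs twice in a body, conjunctive query answering is decidable and first-order rewritable. In particular, its data complexity is in \textsc{PTIME}.
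\end{theorem}

\subsection{Normal Form}
Given $D$, $R\subseteq\K$ and $q$, add $q\to\nm{Goal}$ to $R$ and split all rules into pieces. Next, remove the constants of the rules. To do so, form all instances that replace some body variables by these constants, and absorb the constants into predicate names, both in the rules and in $D$. The chase of the result is a renamed copy of the original chase. Add projection rules that make a predicate $\top$ hold of every element, and close the rule set under contraction.

Up to shape, every rule is now a minor of $\K$ or has an empty frontier. Let $w\ge3$ bound the arities and the number of variables in a rule, and put $\gamma=\min(\gamma(\K),w)$. Lowering $\gamma$ only lowers slacks. So no rule has a ring longer than $\gamma$ or a $\gamma$-detour, and this remains true after contractions and, where they are allowed, cuts.

\begin{lemma}\label{lem:prod}
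If $\gamma\ge3$, we can compute a rule set without product atoms, rings longer than $\gamma$ or $\gamma$-detours that entails $\nm{Goal}$ on the same data.
\end{lemma}
\begin{proof}
Assume that there is a product atom, so that cuts are allowed. Call a rule \emph{split} if it has no existential variable, exactly two frontier variables $x,y$, and no body atom containing $x$, $y$ and a third variable. A rule that is not split has no product atom, even after cuts. Indeed, with an existential variable, a product atom would give a step of slack at least $2$. Without one, but with a third frontier variable, it would give a detour of two steps. In the remaining case, $x$ and $y$ lie in an atom that cannot be cut.

In a split rule, let $\chi$ consist of the body atoms containing both $x$ and $y$. After cutting them, no path joins $x$ and $y$, as there is no detour. So the body is $\varphi\wedge\psi\wedge\chi$, where $\varphi$ and $\psi$ share no variable, $\varphi$ avoids $y$, and $\psi$ avoids $x$. Replace the rule, with head $\alpha$, by
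\[
\varphi\wedge\top(x)\to\Phi(x),\qquad \psi\wedge\top(y)\to\Psi(y),\qquad \Phi(x)\wedge\Psi(y)\wedge\chi\to\alpha,
\]
and add all contractions of the first two rules. These have no rings longer than $\gamma$, even after cuts. Let $\Pi$ be the set of rules of the third kind.

Let $\tau,\tau'$ be sets of one-variable atoms that contain $\top$. Let $\Pi(\tau,\tau')$ be the set of two-variable atoms that $\Pi$ derives from $\tau(x)\cup\tau'(y)$ by injective matches. An \emph{expansion} of a rule replaces zero or more body atoms with exactly two variables $u,v$ by $\tau(u)\wedge\tau'(v)$, where each such atom belongs to its $\Pi(\tau,\tau')$ up to renaming. Expansions are cuts. The new rule set consists of
\begin{itemize}
\item all expansions of the rules outside $\Pi$;
\item projections that derive $\nm{Adj}(x,y)$ for any two, possibly equal, arguments of an atom;
\item the rules of $\Pi$, with $\nm{Adj}(x,y)$ added to their bodies.
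\end{itemize}
It has the required form, and it holds in every model of the old rules when $\nm{Adj}$ is read as the full relation.

Conversely, let $M$ be a model of the new set, and let $\tau_a$ consist of the atoms on the single element $a$. For all $a\ne b$ without $\nm{Adj}(a,b)$, add the atoms $\Pi(\tau_a,\tau_b)$ on $a,b$. The result satisfies $\Pi$: on these pairs by construction, and on the others by the guarded copies. By closure under contraction, the other rules need to be checked only for matches that give adjacent variables different values. Under such a match, an atom that is mapped to an added atom has exactly two variables. So an expansion of the rule matches in $M$, and the head is satisfied. We have not added $\nm{Goal}$. \qed
\end{proof}

Frontier variables in the same component of a body are adjacent, since otherwise they form a detour. We name each component by a fresh atom over its frontier variables. The resulting nullary atoms are moved into the body of a component with frontier variables, if there is one. This leaves four kinds of rules.
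\begin{description}
\item[Boolean rules,] whose head is a nullary atom.
\item[Tests,] which have one head atom, no existential variable, connected body variables, a nonempty frontier of pairwise adjacent variables, and no ring longer than $\gamma$.
\item[Generators] $A_1(\vec x_1)\wedge\dots\wedge A_k(\vec x_k)\to\exists\vec y\,H$, which are single pieces with $\vec y$ nonempty and no $\gamma$-detour. The lists $\vec x_i$ partition the frontier and are called \emph{factors}. An empty frontier counts as one empty factor. If $\gamma\ge3$, no head atom meets two factors.
\item[Products] $A_1(x)\wedge A_2(y)\to\alpha(x,y)$, which occur only if $\gamma=2$.
\end{description}

For each subset $\varphi$ of the body of a test and each set $X$ of its variables, add a predicate $P_{\varphi,X}$. An \emph{intended model} is a model of the data and the rules in which $P_{\varphi,X}$ is the projection of $\varphi$ to $X$. Let $\Lambda$ be the finite set consisting of
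\begin{itemize}
\item the Boolean rules and the products;
\item $P_{\varphi,X}(X)\to\alpha$, for each test $\varphi\to\alpha$ with frontier $X$;
\item $\psi\to P_{\varphi,X}(X)$, whenever $\psi$ arises from $\varphi$ by replacing disjoint subsets $\varphi'$ with atoms $P_{\varphi',X'}(X')$, where the variables of $\varphi'$ outside $X'$ occur neither in $X$ nor elsewhere in $\varphi$.
\end{itemize}
All rules of $\Lambda$ hold in all intended models.

\subsection{The Candidate Model of a Table}
A \emph{pattern} $p$ is obtained from a generator in three steps. We group its factors into \emph{clusters} $C_1,\dots,C_m$, so that no head atom meets two clusters. We identify some variables within clusters. To each $C_i$ we attach a set $\tau_i$ of atoms over its variables, which includes the body atoms of its factors. Let $H_p$ be the resulting head. The variables of $p$ are its \emph{slots}. The \emph{graph} of $p$ joins two slots if they lie in a common cluster or a common atom of $H_p$.

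If $\gamma=2$, there are also \emph{pair patterns}. They have two clusters of one slot each, joined by an edge, with attached sets $\tau_1,\tau_2$ and an empty head. There are finitely many patterns in all. A \emph{face} is a clique in the graph of a pattern. It is \emph{new} if it is not contained in a cluster.

\begin{definition}[Table]
A \emph{table} $\Theta$ consists of a set $D_\Theta\supseteq D$ of atoms over the constants of $D$ and, for each pattern $p$, a set $\Theta(p)\supseteq H_p$ of atoms whose variable sets are new faces. The \emph{type} $\tp_p(s)$ of a face $s$ consists of the atoms of $\Theta(p)\cup\tau_1\cup\dots\cup\tau_m$ whose variables lie in $s$.
\end{definition}

A table determines a set of atoms $U$, which is built from \emph{bags}. A bag is a copy of a pattern whose slots have elements as values. The exception is the \emph{root bag}. Its slots are the constants of $D$, its graph is complete, all its faces are new, and its atoms and types are given by $D_\Theta$. The set of values of a face is a \emph{cell}.

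Starting from the root, we process every match of the body of a generator once, in a fair order. Call two variables from different factors \emph{tied} if
\begin{itemize}
\item their slack is at least $0$ and their values are equal, or
\item their slack is $1$ and their values form a cell.
\end{itemize}
Let the clusters be the groups of factors connected by ties. Within each cluster, identify the variables with equal values, and let $\tau_i$ describe all current atoms over these values, including nullary ones. This gives a pattern $p$. Add a bag for it, with fresh values for $\vec y$, and add the atoms $\Theta(p)$ on its values. If $\gamma=2$, then add in the same way a pair bag for every two elements that do not yet form a cell.

Slots in different clusters may have the same value. No head atom meets two clusters: this needs checking only for $\gamma=2$, where any two elements form a cell and a link of length $1$ gives slack $1$.

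\begin{property}\label{prop:bags}
\begin{enumerate}
\item The values of a cluster form a cell of an earlier bag.
\item The slots of a face have distinct values. Every cell is the value set of exactly one new face, called its \emph{home}.
\item The elements of each atom of $U$ form a cell. The atoms of $U$ over the values of a face are exactly those given by its type.
\end{enumerate}
\end{property}
\begin{proof}
We use induction on the construction. The root and pair bags are immediate, so consider a bag made by a generator.

For 1, suppose first that the cluster contains a factor $X$ with at least two variables. The values of $X$ form a cell, because they occur in one atom. If some variable $v$ of the cluster had a value outside this cell, take a shortest sequence from $X$ to $v$ whose steps are ties or adjacencies. One of its steps changes the value, and so has slack $1$. Putting a second variable of $X$ in front gives a detour, which is impossible.

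Suppose next that all factors of the cluster are single variables, and take a spanning tree of ties. At most one of its edges changes the value, since two such edges would lie on a common path, which would be a detour. So there is one value, or there are two that form a cell. An empty cluster gives the empty cell of the root.

For 2, faces inside clusters give earlier cells. There are no edges between clusters, so a new face contains a fresh element $y$, and its older slots lie in one cluster. Its values are therefore distinct and do not form an earlier cell. Two older slots that are neighbors of $y$ and have the same value coincide, because their variables lie in one factor or have a link of length at most $2\le\gamma$, and are then tied. So a new face is determined by its values.

For 3, a bag adds atoms only on its new faces. By 2, the atoms over an existing cell never change. \qed
\end{proof}

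\subsection{Unraveling the Candidate Model}
Form a multigraph on the bags. For each cluster of a bag, it has an \emph{arc} to the bag that contains the home of the cluster's values. The arc identifies the slots of the cluster with those of this home, according to their values. A face inside a cluster can be moved along the arc. After finitely many moves it reaches the home of its cell.

Let $T$ be the universal covering tree of this multigraph, whose nodes are the non-backtracking walks from the root. Place a copy of the corresponding bag at each node, and identify slots along the edges of $T$. We call the resulting classes \emph{points}. Each point has a value in $U$. Since $T$ is a tree, a point contains at most one slot at each node, and the nodes at which it occurs form a subtree.

In the original bags, the slots with value $a$ form a tree under the identifications. This is because each of them, except the home of $\{a\}$, is identified with exactly one slot of an earlier bag. A point with value $a$ is a connected cover of this tree. It therefore contains exactly one copy of each slot with value $a$.

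Consequently, a face with $a$ among its values has exactly one copy through each point with value $a$. Moving the face along an arc does not change the points of this copy. By Property~\ref{prop:bags}, these points thus depend only on the cell. We call them the \emph{lift} of the cell through the given point. Lifts are compatible with passing to subsets.

A \emph{walk} in $U$ is a sequence of elements in which consecutive elements, possibly equal, form a cell. It has a unique lift from each point over its first element. A closed walk is \emph{trivial} if all its lifts are closed. A closed walk in the graph of one bag gives a trivial walk, since its lifts stay at one node of $T$.

\begin{lemma}\label{lem:short}
If $\gamma\ge3$, every closed walk in $U$ of length at most $\gamma$ is trivial.
\end{lemma}
\begin{proof}
We use induction on the length, and we may drop steps between equal elements. A walk among the constants lies in the root bag. Otherwise let $\beta$ be the last bag that created an element of the walk. Every step at an element created by $\beta$ has its home in $\beta$. If $\beta$ created all elements of the walk, we are done.

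If not, the walk has a segment $a,y_1,\dots,y_j,b$ with $j\ge1$, where $\beta$ created the $y_i$ and $a,b$ are older. Its first and last steps come from head atoms that contain frontier variables $u,v$ with values $a,b$. Let $d$ be the length of the rest of the walk.

Suppose that $u,v$ lie in different factors. Then $\ell(u,v)\le j+1\le\gamma-d$, so their slack is at least $d$. It is at most $1$, as there is no detour. Hence either $d=0$ and $a=b$, or the slack is $1$ and $\{a,b\}$ is a cell. Such a cell existed before $\beta$, because there are no pair bags. In both cases $u$ and $v$ are tied.

So $u,v$ always lie in one cluster. The segment, followed by the step from $b$ to $a$, is then a closed walk in the graph of $\beta$. Replacing the segment by the single step from $a$ to $b$ does not change the endpoints of lifts, and it shortens the walk. \qed
\end{proof}

\begin{lemma}\label{lem:lift}
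Every match $h$ of the body of a test in $U$ lifts to a map $\tilde h$ from variables to points, under which the variables of each atom, including the head, form a copy of a face at some node of $T$.
\end{lemma}
\begin{proof}
We first show that $h$ maps every cycle of the body to a trivial walk. Suppose not, and fix a frontier variable $m$. Let $W$ be a smallest connected set of variables that contains $m$ and a cycle with nontrivial image. Let $Z$ be a shortest such cycle in $W$. It has no chord, since a chord would split it into two shorter cycles, one of them nontrivial. It does not lie within one atom, since the image of an atom is a cell.

If $m\in Z$, the variables of $Z$ form a ring. Otherwise take a shortest path in $W$ from $m$ to $Z$. Let $S$ be its part outside $Z$, and let $s$ be the last variable of $S$. Only $s$ has neighbors in $Z$ among the variables of $S$. Suppose that $s$ has three neighbors in $Z$, or two that are not consecutive. They divide $Z$ into segments, each of which omits a variable of $Z$. One of these segments forms a nontrivial cycle with $s$, contrary to the choice of $W$. So $s$ has one neighbor in $Z$, or two consecutive ones. Adding $S$ to one of them gives a ring of length $|Z|$.

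In both cases $3\le|Z|\le\gamma$. This is impossible for $\gamma=2$, and it contradicts Lemma~\ref{lem:short} otherwise.

We can therefore choose a point over $h(m)$ and define $\tilde h$ by lifting paths. Each body atom is mapped to a lift of its cell. The frontier variables are pairwise adjacent, so the subtrees of their points meet pairwise, and hence have a common node $t$. Any two of these points lie in a face at some node. If that node is not $t$, both points pass through the first edge of $T$ on the way to it. The slots identified along an edge form a face at either end. Thus the frontier is mapped to a clique at $t$. \qed
\end{proof}

\subsection{Procedure for Deciding Query Entailment}
Call a table \emph{sound} if $D_\Theta$ and all implications $\tau_1\wedge\dots\wedge\tau_m\wedge H_p\to\Theta(p)$, with all variables universal, hold in every intended model. The initial table, with $D_\Theta=D$ and $\Theta(p)=H_p$, is sound.

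For each set $\tau$ of atoms over a list of at most $w$ variables, up to renaming, take a predicate $[\tau]$. Let $F_p$ be the conjunction of the atoms $[\tp_p(s)](\vec s)$, over all faces $s$ of $p$ and all their orderings $\vec s$. Let $J(\Theta)$ consist of the corresponding type atoms for the root faces with at most $w$ slots, and the rules
\begin{align}
[\tau_1](\vec C_1)\wedge\dots\wedge[\tau_m](\vec C_m)&\to\exists\vec y\,F_p&&\text{for each pattern $p$,}\label{eq:J}\\
[\tau](\vec x)&\to\alpha&&\text{for each $\alpha\in\tau$.}\nonumber
\end{align}
Clusters are disjoint, so Theorem~\ref{thm:sticky} applies to these rules. If $\Theta$ is sound, then $J(\Theta)$ holds in every intended model, with $[\tau]$ read as the conjunction of $\tau$.

Let $\alpha$ be an atom whose variables form a new face of $p$, and regard the slots of $p$ as fresh constants. Call $\alpha$ \emph{justified} if there are a rule $\psi\to\alpha_0$ in $\Lambda$ and a substitution $\theta$ of its frontier such that $\alpha_0\theta=\alpha$ and
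\[
J(\Theta)\cup F_p\models\exists\vec z\ \psi\theta,
\]
where $\vec z$ lists the other variables of $\psi$. Atoms over the constants of $D$ are justified in the same way, without $F_p$.

The procedure starts from the initial table and adds justified atoms to $\Theta(p)$ or $D_\Theta$ until none is missing. It answers yes iff $\nm{Goal}\in D_\Theta$. Each addition preserves soundness: in an intended model, an assignment that satisfies the $\tau_i$ and $H_p$ satisfies $F_p$, hence $\exists\vec z\,\psi\theta$, and hence $\alpha$. From now on, $\Theta$ is the final table and $U$ is its candidate model.

Let $M$ be a model of $J(\Theta)$. Call a map $g$ from the slots of a bag to $M$ \emph{typed} if $[\tp(s)](g\vec s)\in M$ for all its faces $s$ with at most $w$ slots. By (\ref{eq:J}), any maps of the clusters that realize their types extend to a typed map of the bag. By Property~\ref{prop:bags} and induction on the construction, there is a map $g_0\colon U\to M$ that fixes the constants and is typed on every bag. In particular, $g_0$ is a homomorphism.

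\begin{lemma}\label{lem:step}
Let the variables of a rule in $\Lambda$ be mapped to slots of one bag $\beta$, so that those of each atom, including the head, form a face. If the values of these slots satisfy the body in $U$, then they satisfy the head.
\end{lemma}
\begin{proof}
Move the face of the head along arcs to its home. This passes through bags $\beta=\beta_n,\dots,\beta_0$. Let $p$ be the pattern of $\beta_0$ and let $M$ be any model of $J(\Theta)\cup F_p$. Omit $F_p$ if $\beta_0$ is the root. The constants of $F_p$, or of $D$, give a typed map of $\beta_0$.

Given a typed map of $\beta_i$, we obtain one of $\beta_{i+1}$ as follows. On the cluster through which the face was moved, use the map of $\beta_i$. On the other clusters, use $g_0$. Then apply (\ref{eq:J}). We arrive at a typed map of $\beta$ that sends the face of the head to the constants of its home. This map gives a match of the body in $M$. So the head atom, placed on its home, is justified. It is therefore in the table, and hence in $U$. \qed
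\end{proof}

\begin{lemma}\label{lem:model}
$U$ satisfies all rules of the normal form.
\end{lemma}
\begin{proof}
Generators hold by construction. If the body of a Boolean rule matches in $U$, then by $g_0$ it matches in every model of $J(\Theta)$, so its head is justified. Products occur only when any two elements form a cell, and Lemma~\ref{lem:step} applies at the home of that cell.

Let $h$ be a match of a test $\varphi\to\alpha$ with frontier $X$, and take $\tilde h$ from Lemma~\ref{lem:lift}. Root $T$ at a node $t_0$ where $X$ forms a face. Assign each body atom to a node where it forms a face, and keep only the finite subtree spanned by these nodes and $t_0$. Let $\varphi_t$ consist of the atoms assigned to $t$ or below. Let $X_t$ consist of the variables of $\varphi_t$ whose points occur both at $t$ and at its parent, and put $X_{t_0}=X$.

We show from the leaves upward that $P_{\varphi_t,X_t}(hX_t)\in U$. Let $\psi$ consist of the atoms assigned to $t$ and the atoms $P_{\varphi_{t'},X_{t'}}(X_{t'})$ for the children $t'$ of $t$. Points occupy subtrees, so a variable of $\varphi_{t'}$ outside $X_{t'}$ occurs neither elsewhere in $\varphi_t$ nor in $X_t$. Thus $\psi\to P_{\varphi_t,X_t}(X_t)$ is in $\Lambda$. Each of its atoms lies on a face at $t$, and its body holds by induction. Lemma~\ref{lem:step} gives its head. One more application of that lemma at $t_0$ gives $h(\alpha)\in U$. \qed
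\end{proof}

\begin{proof}[Theorem~\ref{thm:main}, part 1]
If $\nm{Goal}\in D_\Theta$, then it is entailed, by soundness. Otherwise $U$ is a model without $\nm{Goal}$, by Lemma~\ref{lem:model}. Only finitely many atoms can be added to a table, and justification is decidable by Theorem~\ref{thm:sticky}.

For fixed $R$ and $q$, the number of patterns is constant and the number of atoms that can be added is polynomial. Each justification checks an answer to one of finitely many queries, under one of finitely many rule sets, on data of polynomial size. So the procedure runs in polynomial time. \qed
\end{proof}

\section{The Maximal Classes and Known Rule Languages: A Formal Comparison}\label{sec:comp}
Let $\Nn$ be the class of rules in which no piece has both an existential variable and a frontier variable. For $2\le\gamma\le\infty$ we define two further classes.
\begin{itemize}
\item $\Ss_\gamma$ consists of the rules without product atoms whose pieces, after any deletions and contractions, have no ring longer than $\gamma$ and no $\gamma$-detour.
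\item $\Pp_\gamma$ consists of the rules whose pieces, after any deletions, contractions and cuts, have no ring longer than $\gamma$ and no $\gamma$-detour.
\end{itemize}

\begin{theorem}\label{thm:max}
For every arity bound $\kappa\ge2$, the maximal decidable shape classes are $\Nn$, the classes $\Ss_\gamma$ for $3\le\gamma\le\infty$, and the classes $\Pp_\gamma$ for $2\le\gamma\le\infty$. They are pairwise distinct, and every decidable shape class is contained in one of them.
\end{theorem}
\begin{proof}
A minor of a semijoin rule is guarded or has at most two variables, so it has no ring and no detour. Hence all these classes are shape classes. They are decidable by Theorem~\ref{thm:main}, since a circumference below $\gamma$ only lowers slacks. By the same theorem, a decidable class $\K$ lies in $\Nn$, in $\Ss_{\gamma(\K)}$ or in $\Pp_{\gamma(\K)}$.

Next, $\Ss_2\subseteq\Pp_2$. For $\gamma=2$, Section~\ref{sec:dec} makes no use of cuts. So $\Ss_2$ remains decidable when the shape of $A(x)\wedge B(y)\to E(x,y)$ is added. Every ring can be merged into one of length $3$, and such a ring persists when a deletion, contraction or cut is undone. The enlarged class thus has circumference $2$, and so it lies in $\Pp_2$.

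It remains to exclude inclusions among the listed classes. Only $\Nn$ contains $\rl{Link}_1$, and only $\Nn$ lacks $\rl{Gen}$. The product rule above lies in every $\Pp_\gamma$ and in no $\Ss_\gamma$. The rule $E(x,y)\wedge E(y,z)\wedge E(x,z)\to F(x,z)$ lies in every listed $\Ss_\gamma$ and in no $\Pp_\gamma$.

Now let $\gamma<\gamma'$. The rule $\rl{Ring}_{\gamma+1}$ lies in the classes of index $\gamma'$ and not in those of index $\gamma$. For the converse separation with $\gamma\ge3$, take the rule that joins $A(x)$ and $B(z)$ by a fresh path of length $\gamma-1$. With $\gamma=2$, take $A(x_1)\wedge A(x_2)\wedge A(x_3)\to\exists y\,\bigwedge_iE_i(y,x_i)$. \qed
\end{proof}

The extreme cases are familiar. The class $\Nn$ extends the range restricted bridge rules of~\cite{JKMS}. The class $\Ss_\infty$ consists of the rules in whose pieces any two frontier variables are adjacent. This is the clique-guarded form of frontier-guardedness~\cite{BLMS,BCS}. The class $\Pp_\infty$ contains all rules with one frontier variable together with concept products, and $\Pp_2$ contains all guarded rules together with concept products. For finite $\gamma$, the three classical reasons for decidability~\cite{BLMS} do not apply.

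\begin{property}
For finite $\gamma$, both $\Ss_\gamma$ and $\Pp_\gamma$ contain a rule set that is not first-order rewritable and, on some data, has no universal model of finite treewidth.
\end{property}
\begin{proof}
Take $A(x)\to\exists y\,E(x,y)\wedge A(y)$, and a rule that joins any $A(x)$ and $A(z)$ by a fresh path of length $\gamma$ with distinct new edge predicates. Add $F(x,y)\wedge B(y)\to B(x)$, which expresses reachability and so prevents rewritability. The chase of $A(a)$ contains a subdivided infinite clique. Its only endomorphism that fixes $a$ is the identity, so it embeds into every universal model. \qed
\end{proof}

A finite list of shapes has finitely many minors, up to shape and one-variable body atoms. Theorem~\ref{thm:main} therefore also gives an algorithm that determines whether the shape class generated by such a list is decidable.

\section{Related Work}\label{sec:rel}
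\paragraph{Contexts and quad-systems}
The setting is that of Joseph et al.~\cite{JKMS}. Their undecidability proof combines chain rules with rules that generate an infinite tree, which corresponds to the case $\rl{Link}_1$ above. Their safe, msafe and csafe classes constrain a whole quad-system, including its data. Like acyclicity and stickiness, these conditions do not define shape classes, and our classification does not cover them.

\paragraph{$\forall\exists$ rules and their combinations}
Baget et al.~\cite{BLMS} study pieces and frontier-guarded rules, and show that unions of decidable classes are often undecidable. Gottlob, Manna and Pieris~\cite{GMP13} combine guarded and sticky rules under a condition on the whole rule set. Amarilli and Benedikt~\cite{AB} show that the shape of rule heads matters when rules are combined with description logics that have functionality constraints. Our aim is that of the classical decision problem~\cite{BGG}, with rule shapes in place of quantifier prefixes. We know of no earlier published decidability condition that weighs cycles in bodies against distances in heads.

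\paragraph{Guards and products}
Concept products were studied by Rudolph, Kr\"otzsch and Hitzler~\cite{RKH}. Bourhis, Morak and Pieris~\cite{BMP} study their combination with guarded logics, as do Rudolph and \v{S}imkus~\cite{RS} in the triguarded fragment. Feller et al.~\cite{FLOR} accommodate them through finite cliquewidth. These are the closest predecessors of $\Pp_2$ and $\Pp_\infty$, and the idea of combining guards with products is theirs. The decidability of $\Ss_\infty$ follows from that of clique-guarded negation~\cite{BCS}.

\paragraph{Techniques}
The encoding of string rewriting by rules on paths is well known; see~\cite{BM}. Our procedure borrows two devices: naming subqueries to make frontier-guarded rules local~\cite{GRS}, and using type predicates to remove joins~\cite{GMP14}. Coverings of hypergraphs are an established tool for guarded logics~\cite{Otto}. Here they are applied to models of infinite treewidth, using a lower bound on the length of the cycles that fail to lift.

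\section{Summary and Conclusion}\label{sec:concl}
\begin{table}[t]
\centering
\begin{tabular}{|l|c|c|c|c|}
\hline
Shape class & Ring length & Product atoms & Entailment & Data complexity\\
\hline
$\Nn$ & any & yes & decidable & in \textsc{PTIME}\\
$\Ss_\gamma$, $3\le\gamma\le\infty$ & $\le\gamma$ & no & decidable & in \textsc{PTIME}\\
$\Pp_\gamma$, $2\le\gamma\le\infty$ & $\le\gamma$ & yes & decidable & in \textsc{PTIME}\\
not inside any of these & -- & -- & undecidable & undecidable\\
\hline
\end{tabular}
\caption{Query entailment for shape classes, for any arity bound $\kappa\ge2$}
\label{tab:sum}
\end{table}

We have classified conjunctive query entailment for all classes of equality-free rules that are closed under shape and contain the semijoin rules. Table~\ref{tab:sum} collects the results. For generating classes there is one source of undecidability, the detour. A publisher who uses longer reifications can be combined with others who test longer cycles, and this trade-off accounts for the infinitely many maximal classes.

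We have not determined the combined complexity of the new classes. We also leave open the corresponding classification for classes without semijoins, and for rules that derive equalities.

\end{document}
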